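# Oblivious Transfer over the Gaussian Multiple-Access Channel: The Capacity Region to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ senders performs an oblivious transfer with a common receiver, using a Gaussian multiple-access channel and public discussion. A single sender's rate is bounded, whatever her power. We show that interference removes this ceiling, and we determine the capacity region to within a number of bits that depends only on $m$ in two settings. In the first, the powers are arbitrary, the senders do not collude against the receiver, and any $s$ of them may collude with him. In the second, the powers are equal and both kinds of collusion are allowed, with arbitrary thresholds. Without collusion, and with powers $P_1\ge\dots\ge P_m$, the sum capacity is

$$\sum_{k=2}^m\frac{\log(1+P_k)}{2k(k-1)}+O_m(1).$$

The converses allow unlimited interaction between honest-but-curious parties. The Gaussian protocol also withstands a malicious receiver. For honest-but-curious parties whose senders do not collude against the receiver, we further obtain the exact capacity region of the finite-field adder channel with erasures, at every erasure probability.

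**Index Terms.** Oblivious transfer, Gaussian multiple-access channel, OT capacity region, collusion, interference alignment.

## I. Introduction

In 1-out-of-2 oblivious transfer (OT) [2], [3], a receiver obtains one of a sender's two strings. The sender must not find out which, and the receiver must learn nothing about the other. OT suffices for all secure two-party computation [4]. Unconditionally secure OT is impossible over a noiseless link but possible over a noisy one [5], and this leads to the notion of OT capacity [6], [7].

Aghaee, Akhbari and Deppe [1] ask for the OT capacity region of a multiple-access channel (MAC). They give an outer bound for two non-colluding senders, and a protocol for channels that erase more than half of the outputs. Against a malicious receiver their sum rate is halved, and they leave collusion open. As in the point-to-point theory, their security comes from the channel noise.

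On a Gaussian channel the noise is a limited resource: by itself it supports only a bounded OT rate, however large the power. A MAC has a second resource, namely the signals of the other senders. We determine how much OT this interference provides.

* For arbitrary powers, when the senders do not collude against the receiver and any $s$ of them may collude with him, the capacity region is within a constant of an explicit polytope (Theorem 1). The sum capacity is unbounded exactly when the $(s+2)$-nd largest power is.
* For equal powers we also let any $t$ senders collude against the receiver, and again find the region within a constant (Theorem 2). It is unbounded exactly when $s+t<m$.
* In both cases a malicious receiver costs at most a constant number of bits.
* For the finite-field adder channel with erasures and honest-but-curious parties, the same methods give the exact region when $t=1$ or when there are no erasures (Theorem 3).

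All constants depend only on $m$. We have not optimized them.

In our protocol the receiver secretly tells each sender how to precode. The unchosen strings fall into one subspace, which the senders jam, although no admissible coalition of senders can tell which of its strings lies there. The converse shows that every interactive protocol pays for such a subspace at every signal level.

Sections II and III collect tools and earlier work, and Section IV gives the model. Section V states the results, Section VI evaluates them, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### 1. Notation

Logarithms are binary, $[m]=\{1,\dots,m\}$, and $x^+=\max(x,0)$, applied coordinatewise to vectors. For $S\subseteq[m]$ we write $S^c=[m]\setminus S$, $W_S=(W_i)_{i\in S}$ and $R(S)=\sum_{i\in S}R_i$. We put $W=W_{[m]}$ and $R_\Sigma=R([m])$. Distance between distributions means total variation.

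Two regions are *within $g$* of each other if, for every $R$ in either one, $(R_1-g,\dots,R_m-g)^+$ lies in the other.

### 2. Information-Theoretic Tools

**Fact 1.** If $(A,B)$ and $(A',B')$ are at distance $\delta\le\frac12$, and $A,A'$ take values in $\mathcal A$, then $|H(A|B)-H(A'|B')|\le h_2(\delta)+\delta\log|\mathcal A|$, where $h_2$ is the binary entropy. To see this, couple the pairs optimally and condition on whether they agree.

**Fact 2** [21]. An integer random variable with second moment at most $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$.

**Fact 3** (Han's inequality [21]). The average of $H(W_I|G)$ over the $a$-element subsets $I$ of a set $O$ is at least $\frac a{|O|}H(W_O|G)$.

**Fact 4** (leftover hashing [22]). Let $K$ be uniform on $2^a$ values and independent of $B$, and let $\Lambda$ take at most $2^b$ values. Let $f$ be an independent two-universal hash function with $2^\ell$ values. Then $f(K)$ is within distance $2^{-(a-b-\ell)/2}$ of being uniform and independent of $(f,B,\Lambda)$.

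## III. Related Works and Known Results

### A. OT capacity

Ahlswede and Csiszár [7] bound the point-to-point OT capacity by $\max\min\{I(X;Y),H(X|Y)\}$. Rao and Prabhakaran [8] sharpen this with an auxiliary observation of the input, a device we use repeatedly. Recent lower bounds and constructions appear in [10], [11]. Ravi, Dey and Viterbo [12] obtain OT from fading that only the receiver knows. Our channel has no hidden state.

The outer bound of [1] is the two-sender analogue of the bound in [7]. The other work closest to ours is by Chou [9]. He shows that two non-colluding senders obtain OT from the noiseless binary channel $Y=X_1+X_2\in\{0,1,2\}$, with capacity region $R_1+R_2\le\frac12$. The idea that one sender can serve as noise for another is his. Private information retrieval over the Gaussian MAC [14] is a different problem, because its databases are replicated.

### B. Techniques

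Aligned jamming is known from wiretap networks [15], and alignment as a means of hiding a request from [16]. The division into signal levels follows [17], and the use of a Gaussian MAC for finite-field sums follows [18]. Lemma 3 is in the spirit of the interactive-communication inequalities used for secret key capacity [19]. We also use cut-and-choose, Beaver's derandomization of a choice bit [20], and indistinguishable index lists as in [7], [13].

## IV. System Model

There are $m\ge2$ senders, Alice-1 to Alice-$m$, and a receiver, Bob. We consider two memoryless channels.

1. *Gaussian MAC.* Here $Y=\sum_iX_i+N$ with $N\sim\mathcal N(0,1)$, and $\mathbb E\sum_{l=1}^nX_{il}^2\le nP_i$. We assume $P_1\ge\dots\ge P_m>0$ and put
$$c_k=\tfrac12\log(1+P_k),\qquad c_{m+1}=0.$$
2. *Erasure adder MAC.* The inputs lie in $\mathbb F_q$. Bob receives $\sum_iX_i$ with probability $1-\epsilon$, and an erasure symbol otherwise.

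Alice-$i$ holds $W_i=(M_{i0},M_{i1},\omega_i)$, consisting of two uniform $\ell_i$-bit strings and private randomness. Bob holds a uniform $Z\in\{0,1\}^m$ and private randomness $\omega_B$. All of these are independent.

The MAC is used $n$ times, and only Bob sees its output. Before, between and after these uses, the parties speak in a fixed order over a noiseless public channel that all of them hear. Private randomness and public messages are finite-valued, with no bound on their size. Every message and channel input is a function of what its author has seen so far.

With public transcript $C$, the final views are $U_i=(W_i,C)$ and $V=(Z,\omega_B,Y^n,C)$. We write $M_i^*=M_{iZ_i}$ for the chosen string and $\bar M_i=M_{i,1-Z_i}$ for the unchosen one.

**Definition 1.** Let $0\le s<m$ and $1\le t\le m$. A rate vector $R$ is *$(s,t)$-achievable* if there are protocols with $\ell_i/n\to R_i$ such that

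$$\Pr[\text{Bob's output}\ne M^*]\to0,\tag{1}$$

$$I(\bar M_{S^c};V,W_S)\to0\quad\text{for all }|S|\le s,\tag{2}$$

$$I(Z_T;U_T)\to0\quad\text{for all }|T|\le t.\tag{3}$$

The closure of the set of such vectors is the capacity region $\mathcal C_{s,t}$.

For $(m,s,t)=(2,0,1)$ these are the conditions of [1]. Our protocols satisfy (3) in the stronger form in which $U_T$ reveals nothing about all of $Z$ and the other senders' strings.

**Definition 2.** The protocols are also *secure against malicious Bob* if the following holds for every strategy of Bob and of at most $s$ senders. For all values of the strings, their joint view can be simulated to within distance $o(1)$ from one string of each remaining sender, selected by the simulator.

## V. Main Results and Proofs

### A. OT over the Gaussian MAC

Let $\mathcal G_s$ consist of the vectors $R_i=\sum_kr_{ik}$, where $r_{ik},\rho_k\ge0$, $r_{ik}=0$ for $i>k$, and for all $i,k\in[m]$ and $|S|\le s$,

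$$r_{ik}\le\rho_k,\tag{4a}$$

$$\sum_{j\ge k}\Big(\rho_j+\sum_ir_{ij}\Big)\le c_k,\tag{4b}$$

$$\sum_{j\le k}\sum_{i\notin S}r_{ij}\le\sum_{j\le k}\big(|[j]\setminus S|-1\big)^+\rho_j.\tag{4c}$$

Level $k$ is the part of the signal range that exactly the $k$ strongest senders reach. At that level, $r_{ik}$ is the rate of Alice-$i$ and $\rho_k$ is the room given to interference.

**Theorem 1** (arbitrary powers). *There is a constant $g(m)$ such that, for every Gaussian MAC and every $s$, the regions $\mathcal C_{s,1}$ and $\mathcal G_s$ are within $g(m)$ of each other. The achievability part also holds against malicious Bob.*

**Corollary 1.** *Let $t=1$. Up to an error of $m\,g(m)$, the sum capacity equals $\sum_{k=2}^m\frac{c_k}{k(k-1)}$ when $s=0$, and lies between $c_{s+2}/2$ and $c_{s+2}$ for every $s$.*

*Proof.* See Appendix D.

When $s+t<m$, call a pair $(J,S)$ of disjoint subsets of $[m]$ *admissible* if $|J|\le t$ and $|S|=s$, and put

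$$\theta_J=\frac{t-|J|}{m-s-t}.$$

**Theorem 2** (arbitrary collusion thresholds). *Let all powers equal $P$, and let $c=\frac12\log(1+P)$. If $s+t<m$, then $\mathcal C_{s,t}$ is within a constant, depending only on $m$, of*

$$\big\{R\ge0:\ R_\Sigma+R(J)+\theta_JR(S^c)\le c\ \text{ for all admissible }(J,S)\big\}.\tag{5}$$

*The achievability part also holds against malicious Bob. If $s+t\ge m$, every achievable $R_i$ is at most $4$, even with unequal powers.*

*Proof.* See Appendix E.

### B. OT over the Erasure Adder MAC

**Theorem 3** (honest-but-curious parties). *Measure rates in units of $\log q$, and suppose that $t=1$ or $\epsilon=0$. If $s+t<m$, then $\mathcal C_{s,t}$ is the set of $R\ge0$ with $R_\Sigma\le1-\epsilon$ and*

$$R_\Sigma+R(J)+\theta_J\big(R(S^c)-\epsilon\big)^+\le1\quad\text{for all admissible }(J,S).\tag{6}$$

*If $s+t\ge m$, the same holds with (6) replaced by $R_i\le\epsilon$ for all $i$.*

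*Proof.* See Appendix F.

### C. The Protocol

A *design* consists of numbers $0\le r_{ik}\le u_{ik}$, zero for $i>k$, and numbers $\rho_k\ge0$, such that for every $k$,

$$\sum_{i\in T}u_{ik}\le\rho_k\quad(|T|\le t),\tag{7a}$$

$$\sum_{j\le k}\sum_{i\notin S}(u_{ij}-r_{ij})\ge\sum_{j\le k:\ [j]\not\subseteq S}\rho_j\quad(|S|\le s).\tag{7b}$$

Its *rates* are $R_i=\sum_kr_{ik}$, and its *loads* are $L_k=\sum_{j\ge k}(\rho_j+\sum_ir_{ij})$.

Given an integer design and a finite field, take coordinate spaces $\mathcal E_k$ and $\mathcal K_k$ of dimensions $\sum_ir_{ik}$ and $\rho_k$. Put $\mathcal F_k=\bigoplus_{j\ge k}(\mathcal E_j\oplus\mathcal K_j)$. Divide the standard basis of $\mathcal E_k$ into matrices $E_{ik}$ with $r_{ik}$ columns each. Let $H_{ik}=[H'_{ik},H''_{ik}]$ be fixed matrices with columns in $\bigoplus_{j\ge k}\mathcal K_j$, where $H'_{ik}$ has $r_{ik}$ columns and $H''_{ik}$ has $u_{ik}-r_{ik}$.

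We first describe the protocol for an ideal adder.

---

**Protocol 1: Secret alignment**

*Goal.* Alice-$i$ has vectors $K^k_{i0},K^k_{i1}$ of length $r_{ik}$ for each $k\ge i$. Bob is to obtain the vectors $K^k_{iZ_i}$.

*The protocol:*

1. Bob draws $A$ uniformly among the automorphisms of $\mathcal F_1$ that preserve every $\mathcal F_k$.
2. He privately gives Alice-$i$ the matrices
$$B_{ik}=\begin{cases}A\,[E_{ik},H'_{ik},H''_{ik}]&\text{if }Z_i=0,\\ A\,[H'_{ik},E_{ik},H''_{ik}]&\text{if }Z_i=1.\end{cases}$$
3. Alice-$i$ draws uniform jamming vectors $\xi_{ik}$ and inputs
$$a_i=\sum_{k\ge i}B_{ik}\,(K^k_{i0};K^k_{i1};\xi_{ik})\in\mathcal F_i.$$
4. Bob receives $\sum_ia_i$ and applies $A^{-1}$.

Steps 3 and 4 are repeated with the same $A$, new data and fresh jamming.

---

**Lemma 1.** *Over every sufficiently large finite field, the $H_{ik}$ can be chosen so that:*

1. *Bob obtains the chosen vectors.*
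2. *For $|T|\le t$, the joint law of the matrices given to $T$ does not depend on $Z$.*
3. *For $|S|\le s$ and all fixed $A$ and $Z$, the law of $\sum_{i\notin S}a_i$ does not depend on the unchosen vectors.*

*Proof.* See Appendix A.

**Lemma 2.** *Put $\gamma=m\log(4m)$. If a design has rates $R$ and loads $L_k\le(c_k-m-2)^+$, then $\big((R_i-2\gamma-2)^+\big)_i$ lies in the region $\mathcal C_{s,t}$ of the Gaussian MAC, with security against malicious Bob.*

*Proof.* See Appendix B.

### D. Limits on Interactive Protocols

Put $D_i=(C,Z_i,M_i^*)$ and $V^+=(V,M^*)$. Fano's inequality gives $H(M^*|V)=o(n)$, so (2) implies

$$H(\bar M_i|D_i)\ge\ell_i-o(n),\qquad H(\bar M_{S^c}|V^+,W_S)\ge\ell(S^c)-o(n).\tag{8}$$

Let $Q_{il}$ be any function of $X_{il}$, and let $Q_i=(Q_{il})_{l\le n}$. Let $F_l$ be Bob's view just before the $l$-th channel use, together with all $Q_{il'}$ for $l'\le l$. Define

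$$\Gamma(Q)=\sum_iH(W_i|Q_i,D_i)-H(W|Q,V^+).$$

This is nonnegative, because each $D_i$ is part of $V^+$. It plays the role of the dimension of the interference space in an arbitrary protocol.

**Lemma 3.** *Every protocol, on any MAC, satisfies*

$$\sum_iH(W_i|Q_i,C)-H(W|Q,V)\le\sum_lI(W;Y_l|F_l).\tag{9}$$

*If (1) and (3) hold, then also*

$$\sum_iH(\bar M_i|Q_i,D_i)+\Gamma(Q)\le\sum_lI(W;Y_l|F_l)+o(n).\tag{10}$$

**Lemma 4.** *Suppose (1) and (3) hold, and let $|T|\le t$. Then*

$$H(\bar M_T|V,W_{T^c})\le n\tau+o(n).$$

*Here $\tau=4$ for the Gaussian MAC. For the erasure adder MAC, $\tau=0$ if the erased sums are added to Bob's channel outputs.*

*Proof.* See Appendix C for both lemmas.

## VI. Examples

### A. Two Gaussian senders

In the two-sender model of [1], Theorem 1 gives the region

$$R_1+R_2\le\tfrac14\log\big(1+\min(P_1,P_2)\big)$$

to within an absolute constant. The Shannon sum capacity follows the stronger sender, whereas the OT sum capacity follows the weaker one. If either sender may collude with Bob, both rates are bounded.

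### B. Three Gaussian senders with collusion

For $(m,s,t)=(3,1,1)$, eliminating the $\rho_k$ from (4) gives

$$R_\Sigma+R_1+R_3\le c_3,\qquad R_\Sigma+R_2+R_3\le c_3,\qquad R_\Sigma+R_1+R_2\le c_2.$$

The sum capacity is therefore $\min\{2c_3/3,\ (2c_3+c_2)/5\}+O(1)$. Level 2 supports no OT on its own, yet it increases the capacity. The levels cannot be treated separately.

### C. Equal powers

For $s+t<m$, the largest sum rate in (5) is

$$\frac{m(m-s-t)}{m^2-s(m+t)}\,c.$$

For $s=0$ this is $(1-t/m)\,c$.

### D. The erasure adder

For $(s,t)=(0,1)$, Theorem 3 gives the sum capacity

$$\min\Big\{1-\epsilon,\ \frac{m-1+\epsilon}{m}\Big\}\log q.$$

It equals the Shannon capacity exactly when $\epsilon\ge1/(m+1)$. For $m=q=2$ and $\epsilon=0$ it is $\frac12$, while the outer bound of [1] is $1$.

## VII. Conclusion

Up to a constant, the OT capacity of the Gaussian MAC comes from interference. We determined the region within a constant for arbitrary powers when $t=1$, and for arbitrary $t$ when the powers are equal. Our results do not cover malicious senders who attack Bob. We also leave open the exact Gaussian region, and the regions for $t\ge2$ with unequal powers or with erasures.

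## Appendix A: Proof of Lemma 1

We impose two requirements on the $H_{ik}$.

* **(I)** For each $k$ and $|T|\le t$, the $\mathcal K_k$-components of the columns of $H_{ik}$, $i\in T$, are linearly independent.
* **(II)** For $|S|\le s$, the columns of all $H''_{ik}$ with $i\notin S$ span $\bigoplus_{j\ge j_0}\mathcal K_j$, where $j_0=\min S^c$.

For a single $T$ or $S$, the requirement can be met with unit vectors. For (I) this follows from (7a). For (II), go through $k=j_0,\dots,m$, and assign to each basis vector of $\mathcal K_k$ an unused column of some $H''_{ij}$ with $i\notin S$ and $j\le k$. By (7b) there are always enough columns.

Each requirement thus follows from the nonvanishing of a minor that is a nonzero polynomial in the entries. The product of these minors has degree bounded independently of the field. Over a large field it is nonzero at some point, which we fix.

For part 1, the $\mathcal E_k$-component of $A^{-1}\sum_ia_i$ is $\sum_iE_{ik}K^k_{iZ_i}$.

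For part 2, consider the columns given to $T$ before $A$ is applied. For every $Z$, those with index $k$ lie in $\mathcal F_k$, and by (I) they are independent modulo $\mathcal F_{k+1}$. They therefore extend to a basis adapted to the chain $\mathcal F_1\supseteq\dots\supseteq\mathcal F_m$. Hence the families for two values of $Z$ are related by an automorphism that preserves the chain. Composing $A$ with this automorphism does not change the law of $A$.

For part 3, the unchosen vectors of $S^c$ contribute an element of $\bigoplus_{j\ge j_0}\mathcal K_j$ to $A^{-1}\sum_{i\notin S}a_i$. By (II), the jamming adds an independent uniform element of that space. ∎

## Appendix B: Proof of Lemma 2

### 1. Parameters

Designs form a rational polyhedral cone. By approximation we may assume that the design becomes integral when multiplied by an integer $D$, and that $L_k\le c_k-m-\frac74$ whenever $L_k>0$. Put

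$$\beta_k=\lfloor\tfrac12\log P_k\rfloor^+,\qquad\beta_{m+1}=0,\qquad d_k=\beta_k-\beta_{k+1}.$$

Then $\beta_k\ge c_k-\frac32$. Fix a prime $p>m2^{\beta_1}$ large enough for Lemma 1.

For $i\le k$, let the vectors $x_{ik}$ be independent and uniform on $\{0,\dots,2^{d_k}-1\}^n$. For each $S$, the integer sum $y_k^S=\sum_{i\in[k]\setminus S}x_{ik}$ lies in the box $\mathcal B_k=\{0,\dots,m2^{d_k}-1\}^n$.

Put $w_k=\lfloor n(d_k-1)^+/\log p\rfloor$. We fix matrices $G_k\in\mathbb F_p^{w_k\times n}$ with two properties.

* **(P1)** $G_kx_{ik}$ is within $2^{-\Omega(n)}$ of uniform.
* **(P2)** For each $S$, except with probability $2^{-\Omega(n)}$, at most $(4m)^n$ points of $\mathcal B_k$ have the same image under $G_k$ as $y_k^S$.

To see that such matrices exist, draw $G_k$ uniformly. This is a two-universal family on $\mathcal B_k$. By Fact 4 the mean distance in (P1) is at most $2^{-n/2}$. The mean number of points in (P2) is at most $1+|\mathcal B_k|p^{-w_k}\le1+p(2m)^n$. Markov's inequality and averaging give one choice with both properties.

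### 2. Delivering the matrices

Let $\kappa=\lfloor\log n\rfloor$. Each sender in turn sends Bob a uniform key of $O(\kappa^m)$ bits while the others are silent. She repeats each bit $\lceil\sqrt n\rceil$ times with amplitude $\pm\sqrt{P_i}$. This takes $o(n)$ channel uses and fails with probability $2^{-\Omega(\sqrt n)}$.

Bob draws $\kappa^m$ independent pairs $(A,Z')$, with $Z'$ uniform. He sends each sender her matrices for every pair, using her key as a one-time pad. For $i=1,\dots,m$ in turn, Alice-$i$ publicly retains a uniformly random $1/\kappa$ fraction of the remaining pairs. One pair survives.

Bob publishes all the other pairs. Everyone stops if a published pair is invalid, or if a sender reports that it does not match her matrices. Otherwise Bob publishes $Z\oplus Z'$ for the surviving pair. Alice-$i$ swaps her first two blocks of columns if the $i$-th bit is $1$. The senders now hold the matrices of Protocol 1 for $(A,Z)$.

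### 3. Emulating the adder

Alice-$i$ draws her vectors $x_{ik}$ and transmits

$$X_i^n=\sum_{k\ge i}2^{\beta_{k+1}}x_{ik}.$$

Its entries are integers in $[0,2^{\beta_i})$, so the power constraint holds.

Run $\nu=\lfloor n/(D\log p)\rfloor$ repetitions of step 3 of Protocol 1 on uniform random data. For Alice-$i$, these data form two strings $K_{i0},K_{i1}$ of $nR_i-O(1)$ bits each.

Give level $k$ a total of $w_k$ slots. Since $\sum_{j\ge k}w_j\log p\ge n(\beta_k-m)-O(1)$, we have $\nu DL_k\le\sum_{j\ge k}w_j$ for large $n$. Hence the coordinates of all copies of $\mathcal E_j\oplus\mathcal K_j$ can be placed in distinct slots of levels $k\ge j$. Let $v_{ik}\in\mathbb F_p^{w_k}$ contain the inputs of Alice-$i$ to the slots of level $k$, with zeros where she has none. She publishes the *corrections*

$$v_{ik}-G_kx_{ik},\qquad k\ge i.$$

For each $b\in\{0,1\}$, she also publishes a two-universal *check hash* of $K_{ib}$ of length $\lceil n(\gamma+1)\rceil$. She then publishes $M_{ib}\oplus f_{ib}(K_{ib})$, where $f_{ib}$ is two-universal with output length $n(R_i-2\gamma-2)-O(1)$. She draws all hash functions independently and announces them. If $R_i\le2\gamma+2$, her rate is zero and she publishes only the corrections.

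### 4. Correctness

We have

$$\lfloor Y^n\rfloor-\lfloor N^n\rfloor=\sum_k2^{\beta_{k+1}}y_k^\emptyset.$$

This sum and the carries $\lfloor2^{-d_k}y_k^\emptyset\rfloor\in\{0,\dots,m-1\}^n$ determine all the $y_k^\emptyset$. By Fact 2, $H(\lfloor N\rfloor)<4$, so $\lfloor N^n\rfloor$ lies in a fixed set of size $2^{4n}$ with probability tending to one.

Bob thus has at most $2^{4n}m^{mn}\le2^{n\gamma}$ candidates for $(y_k^\emptyset)_k$. Adding $G_ky_k^\emptyset$ to the sum of the corrections gives $\sum_iv_{ik}$. By Lemma 1(1), he has at most $2^{n\gamma}$ candidates for each $K_{iZ_i}$. The check hash removes all wrong ones, except with probability at most $2^{-n}$.

### 5. Privacy against senders

Fix $|T|\le t$. The other senders' matrices are encrypted, and the opened pairs are independent of the surviving one. By Lemma 1(2), the surviving matrices of $T$ are independent of $Z'$, so $Z\oplus Z'$ hides $Z$. By (P1), the other senders' corrections are nearly uniform and independent of all inputs, matrices and strings $K_{ib}$. By Fact 4, their pads $f_{ib}(K_{ib})$ are nearly uniform given the check hashes.

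Hence $U_T$ is within $2^{-\Omega(\sqrt n)}$ of being independent of $Z$ and the other senders' strings. Fact 1 gives (3) in its stronger form.

### 6. Secrecy against Bob and $S$

Suppose first that the senders outside $S$ hold the matrices of some pair $(A,Z)$. The coalition knows its own channel inputs. What it learns from the $n$ main channel uses is therefore determined by $N^n$ and the sums $y_k^S$.

By (P2), except with probability $2^{-\Omega(n)}$, these sums are determined by the vectors $G_ky_k^S$ and an index $\Lambda$ with at most $(4m)^{mn}=2^{n\gamma}$ values. By (P1), at a further cost of $2^{-\Omega(n)}$, we may take the vectors $G_kx_{ik}$, $i\notin S$, to be exactly uniform, keeping the conditional law of $\Lambda$ given them.

The corrections of $S^c$ are then uniform. Their joint law with the vectors $G_ky_k^S$ depends on the inputs only through the sums $\sum_{i\notin S}v_{ik}$. By Lemma 1(3), for $i\notin S$ the string $K_{i,1-Z_i}$ is uniform given these corrections, the vectors $G_ky_k^S$, the noise, and all the other strings $K_{jb}$.

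The remaining side information is $\Lambda$ and the check hash of $K_{i,1-Z_i}$, which together have $n(2\gamma+1)+O(1)$ bits. By Fact 4, the pad $f_{i,1-Z_i}(K_{i,1-Z_i})$ is within $O(2^{-n/2})$ of uniform given all of this. Replacing the unchosen pads by uniform ones, one at a time, shows that the coalition's view is within $2^{-\Omega(n)}$ of a view that does not depend on $\bar M_{S^c}$. If Bob follows the protocol, our supposition fails with probability $2^{-\Omega(\sqrt n)}$, and Fact 1 gives (2).

Now let Bob and $S$ be malicious. Call one of the $\kappa^m$ positions *bad* if no valid pair $(A,Z')$ explains the matrices received there by $S^c$. Consider the turn of the first sender outside $S$. If no bad position remains at that point, the survivor is not bad. Otherwise fix one remaining bad position. She discards it with probability $1-1/\kappa$, and then the protocol stops at the opening.

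So, except with probability $1/\kappa$, either the protocol stops before any input string is used, or the senders in $S^c$ hold the matrices of some $(A,Z)$. The simulator runs these senders, finds such a $Z$, requests the corresponding strings, and uses zeros for the others. Its error is at most $1/\kappa+2^{-\Omega(n)}$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

### 1. Proof of (9)

Imagine that, just before use $l$, Alice-$i$ privately hands $Q_{il}$ to Bob, who does not act on it. At any moment let $\mathcal V$ be Bob's view including these values. Let $\mathcal T_i$ be the public transcript together with the values handed over by Alice-$i$. We follow the quantity

$$\Phi=I(W;\mathcal V)-\sum_iI(W_i;\mathcal T_i).$$

It starts at zero, and no term $I(W_i;\mathcal T_i)$ ever decreases.

* A message of Bob leaves $I(W;\mathcal V)$ unchanged.
* A message $\mu$ of Alice-$i$, public or imagined, increases $I(W;\mathcal V)$ by at most $H(\mu|\mathcal V)\le H(\mu|\mathcal T_i)$. It increases $I(W_i;\mathcal T_i)$ by exactly $H(\mu|\mathcal T_i)$.
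* The $l$-th channel use increases $\Phi$ by $I(W;Y_l|F_l)$.

Since the $W_i$ are independent, the final value of $\Phi$ is the left side of (9).

### 2. Exchanging chosen and unchosen strings

Let $|T|\le t$. By (3) and Pinsker's inequality, complementing all bits of $Z_T$ changes the law of $(U_T,Z_T)$ by $o(1)$. By Fact 1, for any function $G$ of $U_T$,

$$H(M_T^*|G,Z_T)=H(\bar M_T|G,Z_T)+o(n).\tag{11}$$

### 3. Proof of (10)

Conditioning on $Z_i$ and using (11), we get

$$\begin{aligned}H(W_i|Q_i,C)&\ge H(M_i^*|Q_i,C,Z_i)+H(W_i|Q_i,D_i)\\&\ge H(\bar M_i|Q_i,D_i)+H(W_i|Q_i,D_i)-o(n).\end{aligned}$$

Also $H(W|Q,V)\le H(W|Q,V^+)+o(n)$. Substituting both into (9) gives (10). ∎

### 4. Proof of Lemma 4

Regard $T$ as a single sender with input $\sum_{i\in T}X_i$, and merge all other senders with Bob.

On the Gaussian MAC take $Q_l=\lfloor\sum_{i\in T}X_{il}\rfloor$. The variable $Y_l-\sum_{i\notin T}X_{il}-Q_l$ is $N_l$ plus an independent number in $[0,1)$. Its second moment is at most $2$, so each term on the right of (9) is at most $\frac12$. Thus (9) gives

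$$I(W_T;V,W_{T^c}\mid Q,C)\le n/2.$$

The bound remains true after conditioning on $Z_T$, which is part of $V$. Since $H(M_T^*|V)=o(n)$, it follows that $H(M_T^*|Q,C,Z_T)\le n/2+o(n)$. By (11),

$$H(\bar M_T|Q,C,Z_T)\le n/2+o(n).$$

The integer $Q_l-\lfloor Y_l-\sum_{i\notin T}X_{il}\rfloor$ has second moment at most $4$. Fact 2 gives $H(Q|V,W_{T^c})\le3.1n$. Adding the last two bounds proves the claim.

On the adder MAC take $Q_l=\sum_{i\in T}X_{il}$. The same argument applies, with both $n/2$ and $3.1n$ replaced by zero. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

### 1. Removing additive errors

Suppose that nonnegative $(r,\rho)$ satisfy each inequality in (4) up to an additive error $\delta$, for some nonnegative right sides $c_k$ in (4b). Then

$$r'_{ik}=\big(r_{ik}-(m^2+1)\delta\big)^+,\qquad\rho'_k=(\rho_k-\delta)^+\tag{12}$$

satisfy (4) exactly. For (4a) this is immediate. The left side of (4b) becomes zero or drops by at least $\delta$. The left side of (4c) becomes zero or drops by at least $(m^2+1)\delta$, while its right side drops by at most $m^2\delta$.

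Each rate drops by at most $m(m^2+1)\delta$. Note also that (4) remains true when the $r_{ik}$ are decreased.

### 2. Achievability

Let $(r,\rho)$ satisfy (4). It satisfies the system with $(c_k-m-2)^+$ in place of $c_k$ up to the error $\delta=m+2$. Apply (12), and put $u_{ik}=\rho'_k$ for $i\le k$. Then (7a) holds for $t=1$, and (7b) is exactly (4c). Lemma 2 completes this direction.

### 3. Converse

In this subsection, $O(n)$ denotes a term bounded, for large $n$, by $n$ times a constant that depends only on $m$.

*Quantizing the inputs.* Put $b_k=\lceil c_k\rceil$. For $0\le k\le m$, define

$$Q^{(k)}_{il}=\begin{cases}\lfloor2^{-b_{k+1}}X_{il}\rfloor,&i\le k,\\0,&i>k.\end{cases}$$

Then $Q^{(0)}=0$, and $Q_i^{(k-1)}$ is a function of $Q_i^{(k)}$.

The residual $Y_l-2^{b_{k+1}}\sum_iQ^{(k)}_{il}$ is a sum of $k$ rounding errors, $m-k$ inputs of power at most $P_{k+1}$, and the noise. Its root mean square, averaged over $l$, is therefore at most $(m+1)2^{b_{k+1}}$. This has two consequences.

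First, by the maximum-entropy property of the Gaussian law and concavity, the sum on the right of (10) is at most $n(b_{k+1}+\log(m+1))$ for $Q=Q^{(k)}$. Write $\phi_i(k)=H(\bar M_i|Q_i^{(k)},D_i)$ and $\Gamma_k=\Gamma(Q^{(k)})$. Then

$$\sum_i\phi_i(k)+\Gamma_k\le nc_{k+1}+O(n).\tag{13}$$

Second, the integer $\sum_iQ^{(k)}_{il}-\lfloor2^{-b_{k+1}}Y_l\rfloor$ has root mean square at most $m+2$, again averaged over $l$. By Fact 2 and concavity,

$$H\big(Q_i^{(k)}\,\big|\,V,(Q_j^{(k)})_{j\ne i}\big)=O(n).\tag{14}$$

*The variables.* Define

$$nr_{ik}=\phi_i(k-1)-\phi_i(k),\qquad n\rho_k=\Gamma_{k-1}-\Gamma_k,\qquad\eta_{ik}=H(Q_i^{(k)}|Q_i^{(k-1)},D_i).$$

Since $nr_{ik}=I(\bar M_i;Q_i^{(k)}|Q_i^{(k-1)},D_i)$, we have $0\le nr_{ik}\le\eta_{ik}$. Both vanish for $i>k$. Since $Q_i^{(k)}$ is a function of $(W_i,C)$,

$$n\rho_k=\sum_i\eta_{ik}-H(Q^{(k)}|Q^{(k-1)},V^+)\ge0.\tag{15}$$

By (8), $\phi_i(0)=\ell_i-o(n)$. By (13) with $k=m$, $\phi_i(m)=O(n)$. Hence $\ell_i=n\sum_kr_{ik}+O(n)$.

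*Inequality (4a).* By the chain rule and (14),

$$H(Q^{(k)}|Q^{(k-1)},V^+)\le\sum_{j\ne i}\eta_{jk}+O(n).$$

Together with (15), this gives

$$nr_{ik}\le\eta_{ik}\le n\rho_k+O(n).\tag{16}$$

*Inequality (4b).* The sum telescopes. Since $\phi_i(m)\ge0$ and $\Gamma_m\ge0$, (13) gives

$$n\sum_{j\ge k}\Big(\rho_j+\sum_ir_{ij}\Big)\le\sum_i\phi_i(k-1)+\Gamma_{k-1}\le nc_k+O(n).$$

*Inequality (4c).* Given $(V^+,W_S)$, the only unknown components of $Q^{(j)}$ are those indexed by $[j]\setminus S$. If there are any, bound the last one by (14) and the others by (16). In all cases,

$$H(Q^{(j)}|Q^{(j-1)},V^+,W_S)\le\big(|[j]\setminus S|-1\big)^+n\rho_j+O(n).$$

The sum of the left sides over $j\le k$ is

$$\begin{aligned}H(Q^{(k)}|V^+,W_S)&\ge H(\bar M_{S^c}|V^+,W_S)-H(\bar M_{S^c}|Q^{(k)},V^+,W_S)\\&\ge\sum_{i\notin S}\big(\ell_i-\phi_i(k)\big)-o(n)\\&\ge n\sum_{j\le k}\sum_{i\notin S}r_{ij}-o(n),\end{aligned}$$

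where the second step uses (8).

Thus (4) holds up to an error that depends only on $m$. Apply (12) and let $n\to\infty$. ∎

### 4. Proof of Corollary 1

Let $s=0$ and put $\sigma_k=\sum_ir_{ik}$. Then

$$R_\Sigma=\sum_k\Big(1-\frac1k\Big)(\sigma_k+\rho_k)+\sum_k\frac1k\big(\sigma_k-(k-1)\rho_k\big).$$

Summation by parts and (4b) bound the first sum by $\sum_{k\ge2}\frac{c_k}{k(k-1)}$. Since $1/k$ decreases, summation by parts and (4c) bound the second by zero. Equality holds for $\rho_k=(c_k-c_{k+1})/k$, with $r_{ik}=\rho_k$ for $i<k$ and $r_{kk}=0$.

For general $s$ and $i\le s+1$, apply (4c) with $k=s+1$ and $S=[s+1]\setminus\{i\}$. It shows that $r_{ij}=0$ for $j\le s+1$. Hence $R_\Sigma\le c_{s+2}$ by (4b). If $s+2\le m$, the choice $r_{1,s+2}=\rho_{s+2}=c_{s+2}/2$, with all other variables zero, satisfies (4). ∎

## Appendix E: Proof of Theorem 2

### 1. Converse

If $s+t\ge m$, every sender lies in a set $T=S^c$ with $|S|=s$ and $|T|\le t$. Lemma 4 and (2) give $R(T)\le4$.

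Now let $s+t<m$, and let $(J,S)$ be admissible. Put $O=[m]\setminus(J\cup S)$ and $G=(V^+,W_S)$. Let $\Gamma_0$ be $\Gamma(Q)$ for constant $Q$. Expand $H(W|V^+)$ in the order $S,O,J$. Since $\sum_{i\in S}H(W_i|D_i)\ge H(W_S|V^+)$,

$$\Gamma_0\ge\Big[\sum_{i\in O}H(W_i|G)-H(W_O|G)\Big]+\Big[\sum_{i\in J}H(W_i|D_i)-H(W_J|G,W_O)\Big].$$

*The second bracket.* Lemma 4 gives

$$H(W_J|G,W_O)\le n\tau+\sum_{i\in J}H(W_i|D_i,\bar M_i)+o(n).$$

Also $H(W_i|D_i)=H(\bar M_i|D_i)+H(W_i|D_i,\bar M_i)$. By the first part of (8), the bracket is at least $\ell(J)-n\tau-o(n)$.

*The first bracket.* Let $I\subseteq O$ have $m-s-t$ elements, so that $|O|/|I|=1+\theta_J\le m$. The complement of $S\cup I$ has $t$ elements. Lemma 4 therefore gives $H(\bar M_{S^c}|G,W_I)\le n\tau+o(n)$, and hence

$$\sum_{i\in I}H(W_i|G)\ge H(\bar M_{S^c}|G)+H(W_I|G,\bar M_{S^c})-n\tau-o(n).$$

Average over $I$, multiply by $1+\theta_J$, and use Fact 3:

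$$\sum_{i\in O}H(W_i|G)\ge(1+\theta_J)H(\bar M_{S^c}|G)+H(W_O|G,\bar M_{S^c})-mn\tau-o(n).$$

Since $H(W_O|G)\le H(\bar M_{S^c}|G)+H(W_O|G,\bar M_{S^c})$, the bracket is at least $\theta_JH(\bar M_{S^c}|G)-mn\tau-o(n)$.

Inserting both estimates into (10), and using the first part of (8) again, we obtain

$$\ell([m])+\ell(J)+\theta_JH(\bar M_{S^c}|V^+,W_S)\le\sum_lI(W;Y_l|F_l)+(m+1)n\tau+o(n).\tag{17}$$

The sum on the right is at most $\frac n2\log(1+m^2P)\le n(c+\log m)$. By the second part of (8), $R$ satisfies (5) with $c+\delta$ in place of $c$, where $\delta=\log m+4(m+1)$. Scaling $R$ by $c/(c+\delta)$ puts it in (5) and lowers each coordinate by at most $\delta$.

### 2. Achievability

Let $R$ satisfy (5), and order the senders so that $R_1\ge\dots\ge R_m$. We use level $m$ only, and put

$$\lambda=\frac{R([m-s])}{m-s-t},\qquad r_{im}=R_i,\qquad u_{im}=\max(R_i,\lambda),\qquad\rho_m=\sum_{i\le t}u_{im}.$$

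Condition (7a) holds because $u_{im}$ is nonincreasing in $i$. Since $u_{im}-R_i$ is nondecreasing in $i$, for $|S|\le s$ we have

$$\sum_{i\notin S}(u_{im}-R_i)\ge\sum_{i\le m-s}(u_{im}-R_i)\ge\rho_m+(m-s-t)\lambda-R([m-s])=\rho_m.$$

This is (7b).

The load $R_\Sigma+\rho_m$ equals the left side of (5) for $J=\{i\le t:R_i>\lambda\}$ and $S=[m]\setminus[m-s]$. It is therefore at most $c$. Scaling the design by $(c-m-2)^+/c$ lowers each rate by at most $m+2$, and Lemma 2 applies. ∎

## Appendix F: Proof of Theorem 3

### 1. Converse

Add the erased sums to Bob's channel outputs, leaving the protocol unchanged. Conditions (1) and (3) still hold, and so does the first part of (8). The added symbols have entropy at most $n\epsilon\log q$ given the original view. The second part of (8) thus becomes

$$H(\bar M_{S^c}|V^+,W_S)\ge\big(\ell(S^c)-n\epsilon\log q\big)^+-o(n).$$

If $s+t\ge m$, Lemma 4 with $T=S^c$ and $|S|=s$ gives $R_i\le\epsilon$. If $s+t<m$, the derivation of (17) applies with $\tau=0$ and $I(W;Y_l|F_l)\le\log q$. This gives (6).

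For the original outputs, $I(W;Y_l|F_l)\le(1-\epsilon)\log q$. So (10) with constant $Q$, together with (8), gives $R_\Sigma\le1-\epsilon$.

### 2. Achievability

Assume $\epsilon<1$. Each sender first sends $\lceil\sqrt n\rceil$ uniform symbols while the others send zero, and Bob announces which symbols arrived. Used as one-time pads, they let him send each sender a private message of constant length.

*The case $\epsilon=0$.* Only $s+t<m$ needs proof. Take the design of Appendix E with $c=1$, approximated by a rational design and scaled to integers. Run Protocol 1 over a large extension field $\mathbb F_{q^d}$, where one addition takes $d$ channel uses. Lemma 1 gives (1)–(3).

*The case $t=1$.* Split the rates as

$$R_i^\circ=\min(R_i,\epsilon),\qquad R_i'=(R_i-\epsilon)^+,$$

and put $\rho=1-\epsilon-R_\Sigma\ge0$. If $s=m-1$, then $R'=0$ and Protocol 1 is not needed.

Otherwise, (6) with $J=\{i\}$ gives $R_i'\le\rho$. We also have

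$$R'(S^c)\le(m-s-1)\rho\qquad\text{for }|S|=s.$$

This is clear if $R_i'=0$ for some $i\notin S$. If not, it follows by subtracting $(m-s)\epsilon$ from $R(S^c)\le\epsilon+(m-s-1)(\epsilon+\rho)$, which is given by (6) with $J=\emptyset$. Hence $r_{im}=R_i'$ and $u_{im}=\rho_m=\rho$ form a design, with load $1-\epsilon-R_\Sigma^\circ$.

Fix a small $\zeta>0$ and a large integer $D$. Put $\alpha=\lfloor D\epsilon\rfloor$ and $\alpha_i=\lfloor DR_i^\circ\rfloor\le\alpha$. Every sender transmits $n$ uniform symbols $X_{il}$. Bob then draws the following disjoint lists of positions, uniformly at random:

* $\alpha$ *short* lists of erased positions and $\sum_i\alpha_i$ short lists of unerased positions, each of length $\lfloor(1-\zeta)n/D\rfloor$;
* one *long* list of $\lfloor(1-\zeta)(1-\epsilon-R_\Sigma^\circ)n\rfloor$ unerased positions.

He aborts if there are too few positions or key symbols. This event has vanishing probability and is independent of the inputs. Otherwise he publishes the long list, and publishes the short lists under uniformly permuted labels.

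He privately sends Alice-$i$ two ordered $\alpha_i$-tuples of labels. Tuple $Z_i$ names unerased lists reserved for her. Tuple $1-Z_i$ names the first $\alpha_i$ erased lists. The erased lists are thus shared among the senders.

Alice-$i$ now selects symbols $v_{il}$. On the lists of tuple $b$ she writes the first part of $M_{ib}$, and on the other short lists she writes zeros. On the long list she runs Protocol 1, with the above design, for the remaining parts of her strings. She publishes $v_{il}-X_{il}$ at every listed position.

For Bob together with $S$, the published symbols of $S^c$ reveal exactly $\sum_{i\notin S}v_{il}$ at an unerased position, and nothing at an erased one. With Lemma 1, this gives (1) and (2).

For a single sender, the symbols published by the others are uniform. The erasure pattern is exchangeable, so the published family of lists is uniform and independent of the permutation of labels. Her $2\alpha_i$ labels form a uniform tuple of distinct labels, whatever $Z$ is. With Lemma 1(2), this gives (3).

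Letting $D\to\infty$ and $\zeta\to0$ yields the rate $R^\circ+R'=R$. ∎
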